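# Faithful Explanations of First-Stage Decisions: Tight Bounds on the Number of Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

A first-stage decision of a two-stage stochastic program can be explained by a few reweighted scenarios under which it stays optimal. If the recourse depends on the decision through at most $n$ directions, $n+1$ scenarios are enough, but the reduced program may then also declare poor decisions optimal. We determine how many scenarios it takes to exclude this, for linear programs with a bounded first-stage set and finite recourse. Costs are measured relative to the range of the Benders cuts. For all $n\ge2$ and all $\varepsilon$ below a universal constant, keeping the decision optimal while making every optimum of the reduced program $\varepsilon$-optimal for the full one takes

$$\Theta\big(n\,\varepsilon^{-(n-1)/(n+1)}\big)$$

scenarios in the worst case. The implied constants are universal. With $\eta^{-2}$ times as many scenarios, the regret $R$ of every feasible decision is reproduced within $\eta(R+\varepsilon)$, and this is tight for $2^{-n}\le\eta\le1/2$. The upper bound extends to convex Lipschitz scenario costs and, with an additive term, to linear programs with at most $n$ integer first-stage variables. It is an existence result in general. For $\varepsilon\ge2^{-n}$ and a continuous first stage, a randomized method attains it by solving logarithmically many convex quadratic programs in expectation.

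**Keywords:** explainability, stochastic programming, scenario reduction, pessimistic bilevel optimization, discrepancy

## 1 Introduction

A Two-Stage Stochastic Program (TSSP) recommends a first-stage decision $\tilde x$ by weighing many scenarios against each other. A stakeholder who cannot inspect them all may ask for a small subset that accounts for the recommendation. Retrospective scenario reduction answers with a sparse probability vector under which $\tilde x$ is still optimal. Belfer et al. (2026) show that $\rho+1$ scenarios always suffice, where $\rho$ is the number of first-stage directions that affect the recourse.

They also observe that such an answer can be uninformative, since the reduced program may have many optimal decisions, possibly all of them. They suggest judging a reduction by its worst optimal decision, and leave this pessimistic perspective open. Behind it lies a basic question of scenario reduction: how many scenarios must be kept so that solving the reduced program solves the original one? An explanation should meet a further demand. When the stakeholder proposes an alternative to $\tilde x$, the retained scenarios should show how much that alternative loses.

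This paper answers both questions. If the loss of each alternative is only required up to a constant factor and a small additive error, the two have the same answer. We determine it up to a universal constant, jointly in the dimension and the accuracy.

### 1.1 Related Literature

Retrospective scenario reduction originates with Rathi et al. (2024). The bound of Belfer et al. (2026) comes from Carathéodory's theorem. Hanneke et al. (2025) prove similar bounds for weighted data selection in dimension $n$: $n+1$ points for strictly convex losses, and $2n$ points for least squares with minimum-norm tie-breaking. These results do not control all minimizers for general convex costs, nor the loss of other decisions.

Classical scenario reduction approximates the distribution (Dupačová et al. 2003, Rujeerapaiboon et al. 2022) or the expected recourse function (Henrion and Römisch 2022). The best general bound we know for the pessimistic guarantee comes from sampling. For convex Lipschitz costs on the Euclidean ball, Carmon et al. (2023) show that $O(n\varepsilon^{-1}\log(1/\varepsilon)+\varepsilon^{-2})$ independent samples make every empirical minimizer $\varepsilon$-optimal with constant probability. Feldman (2016) shows that sampling needs $\Omega(n/\varepsilon+\varepsilon^{-2})$. Our bound for selected and reweighted scenarios has no logarithm, no $\varepsilon^{-2}$ term, and an exponent below one, and it keeps $\tilde x$ exactly optimal. From Carmon et al. (2023) we take the idea of subtracting from each scenario its tangent at the optimum. Our lower bound refines Feldman's encoding of sets by convex functions, and applies to every selection rule.

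Sparsification with a purely relative error is possible for quadratic forms and norms (Batson et al. 2012, Jambulapati et al. 2023, Reis and Rothvoss 2026). For quadratic forms, linear equations can be preserved as well (see Friedland 2026). Example 2.4 shows that a purely relative error is impossible for recourse functions, so we use a mixed criterion of the kind studied by Li et al. (2001). Our iteration of partial colorings along a chain of nets follows Matoušek (1996) and Siegel (2023). They approximate averages of hinge functions uniformly with $O_n(\varepsilon^{-2n/(n+3)})$ terms.

The exponent $(n-1)/(n+1)$ is familiar from cap coverings of convex bodies (Bárány and Larman 1988). Our geometric estimate is a relative of the bounds of Dudley (1974) and Naszódi et al. (2020) on approximation by polytopes. It uses the parametrization of monotone sets due to Minty (1962).

### 1.2 Contributions

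Write $\beta:=(n-1)/(n+1)$, where $n\ge\max\{2,\rho\}$. Under the assumptions of Section 2.1, we prove four results.

1. There are $O(n\eta^{-2}\varepsilon^{-\beta})$ reweighted scenarios that keep $\tilde x$ optimal, keep the optimal value, and reproduce every normalized regret $R$ within $\eta(R+\varepsilon)$.
2. For $\varepsilon$ below a universal constant and $2^{-n}\le\eta\le1/2$, this order is optimal. The pessimistic guarantee alone already requires $\Omega(n\varepsilon^{-\beta})$ scenarios.
3. Allowing $n_I\le n$ integer first-stage variables adds only $O(2^{n_I}n^2\log(2/\varepsilon))$ scenarios.
4. For a continuous first stage, a randomized method reaches the guarantee with $O(n\eta^{-2}\varepsilon^{-1})$ scenarios. This matches the first bound when $\varepsilon\ge2^{-n}$.

Section 2 states the problem and the two main theorems. Section 3 presents the reduction theorem behind the upper bound. Sections 4 and 5 treat integer variables and the randomized method, and Section 6 concludes. The proofs are in Appendix A.

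## 2 Pessimistic and Faithful Explanations

Section 2.1 fixes the notation, Section 2.2 defines the two kinds of explanation, and Section 2.3 gives their size. Throughout, $C$ denotes a universal constant whose value may change between occurrences.

### 2.1 Two-Stage Stochastic Programs

We use the notation of Belfer et al. (2026). Let $S$ be a finite set of scenarios, $\mathcal P_0$ the set of probability vectors on $S$, and $X:=\{x\in\mathbb R^{n_1}_+:Ax=b\}$. The recourse cost of scenario $s$ is

$$Q^s(x):=\min\{(f^s)^\top y:\ W^sy=h^s-T^sx,\ y\ge0\}.$$

**Assumption 2.1.** The set $X$ is nonempty and bounded, and every $Q^s$ is finite on $X$.

For $p\in\mathcal P_0$, the cost and the *regret* of a decision are

$$F_p(x):=c^\top x+\sum_{s\in S}p^sQ^s(x),\qquad R_p(x):=F_p(x)-\min_XF_p .$$

The optimal set is $X^*(p):=\{x\in X:R_p(x)=0\}$. Let $M$ stack the matrices $T^s$, and set $\rho:=\dim(M\ker A)\le n_1$.

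A *cut* of scenario $s$ is a function $\ell(x)=(h^s-T^sx)^\top\pi$ with $(W^s)^\top\pi\le f^s$. It satisfies $\ell\le Q^s$ on $X$, and is *tight* at $x$ if $\ell(x)=Q^s(x)$. Given $\Delta>0$, a cut is *admissible* if $|\ell(x)-\ell(x')|\le\Delta$ for all $x,x'\in X$.

**Assumption 2.2 (Cost scale).** On $X$, every $Q^s$ is the maximum of finitely many admissible cuts.

By linear programming duality, some $\Delta$ has this property, so the assumption only fixes the unit of cost. If the cuts are $L$-Lipschitz and $X$ has diameter $D$ in any norm, we may take $\Delta=LD$.

### 2.2 Problem Statement

An *instance* consists of a TSSP and a scale $\Delta$ satisfying both assumptions, a vector $\tilde p\in\mathcal P_0$, and a decision $\tilde x\in X^*(\tilde p)$.

**Definition 2.3.** Let $p\in\mathcal P_0$ satisfy $\tilde x\in X^*(p)$. The vector $p$ is a *pessimistic $\varepsilon$-explanation* if

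$$R_{\tilde p}(x)\le\varepsilon\Delta,\qquad x\in X^*(p).$$

It is an *$(\eta,\varepsilon)$-faithful explanation* if

$$|R_p(x)-R_{\tilde p}(x)|\le\eta\,\big(R_{\tilde p}(x)+\varepsilon\Delta\big),\qquad x\in X.$$

For $\eta\le1/2$, faithfulness gives $R_{\tilde p}\le2R_p+\varepsilon\Delta$. A faithful explanation is therefore pessimistic, and remains reliable when the reduced program is solved only approximately.

We judge the worst optimal decision by its true regret rather than by its distance to $\tilde x$. When the initial optimum is not unique, that distance may be large under every reweighting.

**Example 2.4.** Let $X=[0,1]^2$ and $c=0$. Take $N$ equally likely scenarios with $u_s=s/N$ and

$$Q^s(x)=\max\{0,\ N^{-2}+2u_sx_1-u_s^2-x_2\}.$$

The decision $\tilde x=(0,1)$ costs nothing, so any single scenario keeps it optimal. The decision $(u_s,u_s^2)$ costs $N^{-2}$ in scenario $s$ and nothing in the others. Dropping any one scenario thus makes a decision of true regret $N^{-3}$ optimal. For $\varepsilon=0$, no bound independent of $|S|$ exists, even when $\rho=2$.

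### 2.3 How Many Scenarios Are Needed?

For $p,a\in\mathbb R^S$, write $p\cdot a:=\sum_sp^sa^s$. Recall that $\beta=(n-1)/(n+1)$.

**Theorem 2.5 (Upper bound).** *Consider an instance, and let $n\ge\max\{2,\rho\}$, $\varepsilon\in(0,1]$, $\eta\in(0,1/2]$ and $a_1,\dots,a_r\in\mathbb R^S$, with $r\ge0$. There is an $(\eta,\varepsilon)$-faithful explanation $p$ with*

$$|\operatorname{supp}(p)|\le C\big(r+n\,\eta^{-2}\varepsilon^{-\beta}\big).$$

*Moreover, $X^*(\tilde p)\subseteq X^*(p)$, $\min_XF_p=\min_XF_{\tilde p}$, and $p\cdot a_i=\tilde p\cdot a_i$ for every $i$.*

The vectors $a_i$ can be used to preserve the means of chosen data, or the probability of each cluster of a given partition. The proof, given in Appendix A.6, also covers arbitrary convex $L$-Lipschitz scenario costs on an $n$-dimensional normed space, with a compact convex feasible set of diameter $D$ and $\Delta=LD$.

**Theorem 2.6 (Lower bound).** *There is a universal $\kappa>0$ such that the following holds for all $n\ge2$ and $\varepsilon\in(0,\kappa]$.*

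*(i) In some instance with $\rho\le n$, every pessimistic $\varepsilon$-explanation uses at least $\kappa\,n\,\varepsilon^{-\beta}$ scenarios.*

*(ii) For every $\eta\in[2^{-n},1/2]$, in some instance with $\rho\le n$, every $(\eta,\varepsilon)$-faithful explanation uses at least $\kappa\,n\,\eta^{-2}\varepsilon^{-\beta}$ scenarios.*

The instances, built in Appendix A.7, have $X=[0,1]^n$ and equally likely scenarios. Their optimum is not unique. However, part (i) persists with a unique optimum if the guarantee must cover decisions that are optimal up to any fixed positive tolerance.

Together, the theorems show that the worst-case size of a pessimistic explanation is $\Theta(n\varepsilon^{-\beta})$. It is of order $\varepsilon^{-1/3}$ for $n=2$, of order $\varepsilon^{-1/2}$ for $n=3$, and of order $n/\varepsilon$ once $n\ge\log_2(1/\varepsilon)$.

The following heuristic explains the exponent. A regret $\varepsilon$ may come from a loss $\mu$ incurred with probability $\varepsilon/\mu$. Sampling detects such a loss with about $\mu/\varepsilon$ scenarios. On the other hand, the loss occurs on a cap of depth about $\mu$ of a convex set, and only about $\mu^{-(n-1)/2}$ such caps are essentially different. The two counts agree at $\mu=\varepsilon^{2/(n+1)}$, where both equal $\varepsilon^{-\beta}$.

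## 3 Reducing Sums of Convex Functions

Let $V$ be a normed space of dimension $n\ge2$, with dual norm $\|\cdot\|_*$. Let $Z$ be a nonempty compact convex subset of its unit ball. A family $d=(d^s)_{s\in S}$ is *normalized* if every $d^s:V\to\mathbb R_+$ is convex, $1$-Lipschitz, and at most $1$ on $Z$. We regard $d(z)$ as a vector of $\mathbb R^S$.

**Theorem 3.1.** *Let $d_1,\dots,d_J$ be normalized families, with $1\le J\le4^n$. Let $\tilde p\in\mathcal P_0$, $a_1,\dots,a_r\in\mathbb R^S$, $\varepsilon\in(0,1]$ and $\eta\in(0,1/2]$. There is $p\in\mathcal P_0$, supported on at most*

$$C\big(r+Jn\log_2(2/\varepsilon)+n\eta^{-2}\varepsilon^{-\beta}\big)$$

*scenarios of $\operatorname{supp}(\tilde p)$, such that $p\cdot a_i=\tilde p\cdot a_i$ for all $i$ and*

$$|(p-\tilde p)\cdot d_j(z)|\le\eta\,(\tilde p\cdot d_j(z)+\varepsilon),\qquad z\in Z,\quad j\le J. \tag{3.1}$$

The proof rests on the three propositions below.

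### 3.1 Counting Tangents

A *tangent* of a function $G$ on a set $K\subseteq V$ is a pair $(z,g)\in K\times V^*$ such that $G(y)\ge G(z)+\langle g,y-z\rangle$ for all $y\in K$. The *gap* between tangents $(z,g)$ and $(z',g')$ is $\langle g-g',z-z'\rangle\ge0$.

**Proposition 3.2.** *There is a universal $C_1\ge1$ with the following property. Let $K$ lie in the unit ball of $V$, and let $G:K\to[0,1]$, $\Lambda>0$ and $\delta\in(0,1]$. A set of tangents with $\|g\|_*\le\Lambda$ and pairwise gaps larger than $\delta$ has at most $1+C_1^n\Lambda^{(n-1)/2}\delta^{-n/2}$ elements.*

A direct volume argument gives $\Lambda^{n/2}$. The proof in Appendix A.2 gains one dimension by using the value of $G$ as a coordinate wherever $G$ is steep.

### 3.2 Splitting Large and Small Losses

Fix a normalized family $d$ and a threshold $\mu>0$. We write $d=\Phi+\Psi$, where

$$\Psi^s:=\mu\big(1-e^{-d^s/\mu}\big),\qquad \Phi^s:=d^s-\Psi^s .$$

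The convex part $\Phi$ carries the losses above $\mu$, and the bounded part $\Psi$ carries the rest. For $w\in\mathcal P_0$, let $\|a\|_w^2:=\sum_sw^s(a^s)^2$.

**Proposition 3.3.** *Let $w\in\mathcal P_0$, $t>0$ and $\delta\in(0,1]$, and set*

$$K:=\{z\in Z:w\cdot d(z)\le t\},\qquad m:=1+C_1^n(2/\mu)^{(n-1)/2}\delta^{-n/2}.$$

*There are sets $\mathcal N\subseteq K$ and $\mathcal E\subseteq\mathbb R^S$, with $|\mathcal N|\le m$ and $|\mathcal E|\le(n+1)m$, such that:*

*(i) for every $z\in K$, some $y\in\mathcal N$ satisfies $\|\Psi(z)-\Psi(y)\|_w^2\le2\mu\delta t$;*

*(ii) if $0\le w'\le2w$ and $w'\cdot a=w\cdot a$ for all $a\in\mathcal E$, then $|(w'-w)\cdot\Phi(z)|\le\delta t$ for all $z\in K$.*

Both conclusions come from a single set of tangents of $w\cdot\Phi$ (Appendix A.3).

### 3.3 A Reduction Step

We preserve $\Phi$ through the equations of part (ii), and control $\Psi$ through the nets of part (i). This removes a fixed fraction of the scenarios.

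**Proposition 3.4.** *There is a universal $C_2$ with the following property. In the setting of Theorem 3.1, let $w\in\mathcal P_0$ have support of size*

$$N\ge C_2\big(r+Jn\log_2(2/\varepsilon)+n\varepsilon^{-\beta}\big),$$

*and set $\theta:=(C_2n\varepsilon^{-\beta}/N)^{1/2}\le1$. There is $w'\in\mathcal P_0$, supported on at most $7N/8$ scenarios of $\operatorname{supp}(w)$, such that $w'\cdot a_i=w\cdot a_i$ for all $i$ and*

$$|(w'-w)\cdot d_j(z)|\le4\theta\,(w\cdot d_j(z)+\varepsilon),\qquad z\in Z,\quad j\le J.$$

The proof is in Appendix A.4. Iterating the step yields Theorem 3.1 (Appendix A.5).

## 4 Integer First-Stage Variables

Let $X_I:=\{x\in X:x_1,\dots,x_{n_I}\in\mathbb Z\}$ be nonempty. In this section, optimal sets, regrets and explanations are defined over $X_I$. Assumptions 2.1 and 2.2 and the quantity $\rho$ still refer to the relaxation $X$.

**Theorem 4.1.** *If $n\ge\max\{2,\rho,n_I\}$, all conclusions of Theorem 2.5 hold over $X_I$, with the bound*

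$$|\operatorname{supp}(p)|\le C\big(r+2^{n_I}n^2\log_2(2/\varepsilon)+n\eta^{-2}\varepsilon^{-\beta}\big).$$

The proof, in Appendix A.6, certifies the optimality of $\tilde x$ by at most $2^{n_I}(n+2)$ aggregated cuts and treats them simultaneously. The factor $2^{n_I}$ does not multiply the term in $\varepsilon^{-\beta}$.

## 5 A Randomized Solution Method

We return to continuous variables. The method takes one admissible cut $\ell^s$ per scenario, tight at $\tilde x$, such that

$$c^\top x+\sum_s\tilde p^s\ell^s(x)\ge F_{\tilde p}(\tilde x),\qquad x\in X. \tag{5.1}$$

Such cuts always exist (Appendix A.6). An optimal dual solution of the initial TSSP supplies them, provided $\Delta$ also bounds their range. The method needs no other information about the recourse. Its main step is the random projection of Rothvoss (2017).

**Algorithm 1** (Reduction to at most $k$ scenarios). Set $w\leftarrow\tilde p$. While $N:=|\operatorname{supp}(w)|>k$, perform the following steps, and then return $w$.

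1. Let $I:=\{s:0<w^s\le2/N\}$. Let $P$ be the polytope of all $\xi\in[-1,1]^I$ such that $\sum_{s\in I}\xi^sw^s=0$ and $\sum_{s\in I}\xi^sw^s\ell^s$ vanishes on $\{x:Ax=b\}$.
2. Draw a standard Gaussian vector $\zeta\in\mathbb R^I$, and let $\xi$ be the Euclidean projection of $8\zeta$ onto $P$. Repeat until at least $|I|/2$ coordinates of $\xi$ equal $\pm1$.
3. Replace $\xi$ by $-\xi$ if necessary, so that at least $|I|/4$ coordinates equal $-1$. Set $w^s\leftarrow(1+\xi^s)w^s$ for $s\in I$.

**Theorem 5.1.** *Let $n\ge\max\{2,\rho\}$, $\varepsilon\in(0,1]$, $\eta\in(0,1/2]$ and $k\ge Cn\eta^{-2}\varepsilon^{-1}$. Algorithm 1 computes $O(\log|S|)$ projections in expectation. Its output is supported on at most $k$ scenarios, and is an $(\eta,\varepsilon)$-faithful explanation with probability at least $9/10$.*

The proof is in Appendix A.8. If $\varepsilon\ge2^{-n}$, then $\varepsilon^{-1}\le4\varepsilon^{-\beta}$, so the method attains the order of Theorem 2.5 with $r=0$.

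## 6 Discussion and Future Work

Keeping a decision optimal takes at most $n+1$ scenarios. Excluding poor optimal decisions multiplies this number by $\varepsilon^{-(n-1)/(n+1)}$ in the worst case, up to a constant. At the same order, the retained scenarios reproduce the regret of every alternative up to a constant factor and an additive error $\varepsilon\Delta$.

Our constants are large, and we make no claim about typical instances. The probabilities are unrestricted, so the upper bounds do not cover the cluster and unit-weight models of Belfer et al. (2026).

Three questions remain open. The first is the exact dependence on $\eta$ below $2^{-n}$. The second is whether the optimal size can be reached efficiently when $\varepsilon<2^{-n}$. The third concerns small recourse problems: one recourse constraint already forces the exponent $\beta$, but our proof of the factor $n$ uses up to $2^{O(n)}$ constraints per scenario.

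## A Proofs

### A.1 Preliminaries

We use the following published results.

**(T1) Partial coloring** (Lovett and Meka 2015). Let $v_j\in\mathbb R^I$ and $\tau_j\ge0$ satisfy $\sum_je^{-\tau_j^2/16}\le|I|/16$. Some $\xi\in[-1,1]^I$ has at least $|I|/2$ coordinates equal to $\pm1$ and satisfies $|v_j^\top\xi|\le\tau_j\|v_j\|_2$ for all $j$. The published statement has finitely many vectors and coordinates arbitrarily close to $\pm1$. The present form, with countably many vectors, follows by compactness.

**(T2) Milman's ellipsoid** (Milman 1986; Pisier 1989, Chap. 7). Every $m$-dimensional normed space has coordinates in which its unit ball, and the dual unit ball in the dual coordinates, are each covered by $C^m$ Euclidean unit balls.

**(T3) Mixed-integer Helly theorem** (Hoffman 1979, Averkov and Weismantel 2012). If finitely many convex sets have no common point in $\mathbb Z^{n_I}\times\mathbb R^m$, then some subfamily of at most $2^{n_I}(m+1)$ of them has none.

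**(T4) Gaussian concentration and Dudley's inequality** (Vershynin 2018, Secs. 5.2 and 8.1). Let $Y_a$ be a centered function of a standard Gaussian vector. Suppose that $Y_a$ is linear in $a$ and has Lipschitz constant at most $\sigma\|a\|_w$. If $0\in\mathcal A$, and $\mathcal A$ is covered by $\nu(u)$ balls of $\|\cdot\|_w$-radius $u$ for each $u>0$, then

$$\mathbb E\sup_{a\in\mathcal A}|Y_a|\le C\sigma\int_0^\infty\sqrt{\log\nu(u)}\,du .$$

### A.2 Proof of Proposition 3.2

**Lemma A.1.** *Let $V'$ be a normed space of dimension $m\ge1$, and let $\alpha,\alpha'\ge\delta>0$. Consider tuples $(z_i,g_i,y_i,\sigma_i)\in V'\times(V')^*\times\mathbb R^2$ with $\|z_i\|\le1$, $\|g_i\|_*\le\alpha$, $|y_i|\le1$ and $|\sigma_i|\le\alpha'$. If*

$$\langle g_i-g_j,z_i-z_j\rangle+(\sigma_i-\sigma_j)(y_i-y_j)\ge\delta,\qquad i\ne j,$$

*then there are at most $C^m(\alpha/\delta)^{m/2}(\alpha'/\delta)^{1/2}$ tuples.*

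*Proof.* By (T2), the tuples split into $C^m$ classes, in each of which the $z_i$ lie in a Euclidean ball of radius $1$ and the $g_i$ in one of radius $\alpha$. Fix a class and translate both balls to the origin, which does not change the differences. Set

$$e_i:=\big(\sqrt\alpha\,z_i+g_i/\sqrt\alpha,\ \ \sqrt{\alpha'}\,y_i+\sigma_i/\sqrt{\alpha'}\big)\in\mathbb R^m\times\mathbb R .$$

The inequality $\|u+v\|_2^2\ge4u^\top v$ gives $\|e_i-e_j\|_2^2\ge4\delta$. The cylinders centered at the $e_i$, with radius and half-height $\sqrt{\delta/2}$, thus have disjoint interiors. Their centers lie in a cylinder of radius $2\sqrt\alpha$ and half-height $2\sqrt{\alpha'}$. Comparing volumes, the size of the class is at most

$$\big(1+2\sqrt{2\alpha/\delta}\big)^m\big(1+2\sqrt{2\alpha'/\delta}\big)\le4^{m+1}(\alpha/\delta)^{m/2}(\alpha'/\delta)^{1/2}.\qquad\square$$

*Proof of Proposition 3.2.* Every gap is at most $4\Lambda$. If $4\Lambda\le\delta$, there is at most one tangent, so assume $4\Lambda>\delta$.

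For the tangents with $\|g\|_*\le1$, apply Lemma A.1 with $m=n$, $\alpha=4\min\{1,\Lambda\}$, $\alpha'=\delta$ and $y_i=\sigma_i=0$. Since $\min\{1,\Lambda\}^{n/2}\le\Lambda^{(n-1)/2}$, their number is at most $C^n\Lambda^{(n-1)/2}\delta^{-n/2}$.

Every other tangent satisfies $\omega<\|g\|_*\le2\omega$ for some $\omega\in\{1,2,4,\dots\}$ with $\omega<\Lambda$. It also satisfies $\langle g,v\rangle\ge\|g\|_*/2$ for some $v$ in a fixed $1/2$-net of the unit sphere of $V$, of size at most $5^n$. Fix $\omega$ and $v$, and let $(z_i,g_i)$ be the corresponding tangents. Set

$$\gamma_i:=\langle g_i,v\rangle\in[\omega/2,2\omega],\qquad u_i:=g_i/\gamma_i,\qquad y_i:=G(z_i),\qquad\sigma_i:=-1/\gamma_i .$$

The numbers $b_{ij}:=y_j-y_i-\langle g_i,z_j-z_i\rangle$ are nonnegative, and $b_{ij}+b_{ji}$ is the gap. Hence, for $i\ne j$,

$$\langle u_i-u_j,z_i-z_j\rangle+(\sigma_i-\sigma_j)(y_i-y_j)=\frac{b_{ij}}{\gamma_i}+\frac{b_{ji}}{\gamma_j}\ge\frac\delta{2\omega}.$$

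The functionals $u_i-u_1$ vanish on $v$ and have norm at most $4$. They therefore act on the quotient $V/\mathbb Rv$, of dimension $n-1$, where the classes of the $z_i$ have norm at most $1$. Apply Lemma A.1 in this quotient, with $\alpha=4$, $\alpha'=2/\omega$, and $\delta/(2\omega)$ in place of $\delta$. The number of these tangents is at most

$$C^{n-1}(8\omega/\delta)^{(n-1)/2}(4/\delta)^{1/2}.$$

Summing over $v$, and over the geometric series in $\omega<\Lambda$, proves the claim because $n\ge2$. □

### A.3 Proof of Proposition 3.3

*Proof.* We may assume that the compact convex set $K$ is nonempty. The function $\phi(u):=u-\mu(1-e^{-u/\mu})$ is convex on $\mathbb R_+$, with $0\le\phi(u)\le u$ and $0\le\phi'(u)\le u/\mu$. Hence $\Phi^s=\phi\circ d^s$ is convex on $V$, and has at every $z$ a subgradient of norm at most $d^s(z)/\mu$. Set $G:=w\cdot\Phi$. Then $0\le G\le t$ on $K$, and $G$ has a subgradient of norm at most $t/\mu$ at every point of $K$.

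Let $\Gamma$ be the set of tangents of $G$ on $K$ with $\|g\|_*\le2t/\mu$. Let $\Gamma_0\subseteq\Gamma$ be a maximal subset with pairwise gaps larger than $\delta t$. Proposition 3.2, applied to $G/t$, gives $|\Gamma_0|\le m$. By maximality, every tangent in $\Gamma$ has gap at most $\delta t$ with some tangent in $\Gamma_0$. Let $\mathcal N$ be the set of base points of $\Gamma_0$.

*Part (i).* Let $z\in K$. Choose $(z,g)\in\Gamma$, and then $(y,\bar g)\in\Gamma_0$ with gap at most $\delta t$. Adding the two tangent inequalities at the midpoint gives

$$G(z)+G(y)-2G\big(\tfrac{z+y}2\big)\le\tfrac12\delta t .$$

Fix $s$, and write $u=d^s(z)$ and $u'=d^s(y)$. Since $d^s$ is convex and $\phi$ is nondecreasing,

$$\begin{aligned}\Phi^s(z)+\Phi^s(y)-2\Phi^s\big(\tfrac{z+y}2\big)&\ge\phi(u)+\phi(u')-2\phi\big(\tfrac{u+u'}2\big)\\&=\mu\big(e^{-u/(2\mu)}-e^{-u'/(2\mu)}\big)^2\ \ge\ \frac{(\Psi^s(z)-\Psi^s(y))^2}{4\mu}.\end{aligned}$$

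Averaging with the weights $w^s$ proves (i).

*Part (ii).* Let $(y,\bar g)\in\Gamma_0$. By the sum rule for subdifferentials, $\bar g=\sum_sw^sg^s+g_K$, where $g^s\in\partial\Phi^s(y)$ and $g_K$ is normal to $K$ at $y$. Put into $\mathcal E$ the vector $\Phi(y)$ and the $n$ coordinate vectors of $(g^s)_{s\in S}$. Let $w'$ be as in (ii), and set $G':=w'\cdot\Phi$. For every $(y,\bar g)\in\Gamma_0$, we then have $G'(y)=G(y)$, and $(y,\bar g)$ is also a tangent of $G'$ on $K$.

Fix $z\in K$. With $g$ and $(y,\bar g)$ as in part (i),

$$G'(z)\ge G(y)+\langle\bar g,z-y\rangle\ge G(z)-\langle g-\bar g,z-y\rangle\ge G(z)-\delta t .$$

For the reverse inequality, $w'\le2w$ implies that $G'$ has a subgradient $g'$ at $z$ of norm at most $2t/\mu$. Let $z'$ minimize $G-\langle g',\cdot\rangle$ over $K$. Then $(z',g')\in\Gamma$, so it has gap at most $\delta t$ with some $(y,\bar g)\in\Gamma_0$. Therefore

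$$\begin{aligned}G'(z)-\langle g',z\rangle&\le G'(y)-\langle g',y\rangle=G(y)-\langle g',y\rangle\\&\le G(z')-\langle g',z'\rangle+\langle g'-\bar g,z'-y\rangle\\&\le G(z)-\langle g',z\rangle+\delta t .\qquad\square\end{aligned}$$

### A.4 Proof of Proposition 3.4

*Proof.* Set $C_3:=2(4C_1)^4$ and $C_2:=2048\,C_3$. The set $I:=\{s:0<w^s\le2/N\}$ has at least $N/2$ elements. Given $\xi\in[-1,1]^I$, define $w'^s:=(1+\xi^s)w^s$ on $I$ and $w'^s:=w^s$ elsewhere, so that $0\le w'\le2w$.

We choose $\xi$ by (T1). To *impose* a vector $a\in\mathbb R^S$ with threshold $\tau$ means to include $(w^sa^s)_{s\in I}$ among the vectors $v_j$, with $\tau_j=\tau$. This guarantees

$$|(w'-w)\cdot a|\le\tau\sqrt{2/N}\,\|a\|_w . \tag{A.1}$$

*The imposed vectors.* Impose $a_1,\dots,a_r$ and the all-ones vector with threshold $0$. Consider the levels $t=2^l\varepsilon$ with $0\le l\le\lceil\log_2(1/\varepsilon)\rceil$. There are at most $2\log_2(2/\varepsilon)$ of them. For each family $d=d_j$ and each level $t$, apply Proposition 3.3 with

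$$\mu:=C_3\,t^{1-\beta}/\theta,\qquad\delta_i:=\theta\,4^{-i},\quad i=0,1,2,\dots$$

This gives sets $\mathcal N_i$ and $\mathcal E_i$. We have $(1-\beta)(n-1)/2=\beta$ and $C_1^n(2/C_3)^{(n-1)/2}\le4^{-n}$. Hence

$$|\mathcal N_i|\le2^{in}m_t,\qquad|\mathcal E_0|\le(n+1)m_t,\qquad\text{where }m_t:=1+4^{-n}\theta^{-1/2}t^{-\beta}.$$

Impose the vectors of $\mathcal E_0$, and the vectors $\Psi(y)$ for $y\in\mathcal N_0$, with threshold $0$. For $i\ge1$ and $y\in\mathcal N_i$, choose a parent $y^-\in\mathcal N_{i-1}$ with

$$\|\Psi(y)-\Psi(y^-)\|_w\le2^{1-i}\sqrt{2\mu\theta t},$$

and impose $\Psi(y)-\Psi(y^-)$ with threshold $4\sqrt{i(n+1)}$.

*The hypothesis of (T1).* One family and one level contribute at most

$$(n+2)m_t+m_t\sum_{i\ge1}2^{in}e^{-i(n+1)}\le(n+3)m_t\le3n\,m_t$$

to the sum in (T1). Since $\beta\ge1/3$, we have $\sum_tt^{-\beta}\le5\varepsilon^{-\beta}$. Using $J\le4^n$ and $\theta\le1$, the whole sum is at most

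$$r+1+6Jn\log_2(2/\varepsilon)+15\,n\theta^{-2}\varepsilon^{-\beta}\le\frac{22N}{C_2}\le\frac{|I|}{16}.$$

Thus (T1) applies. After a change of sign if necessary, at least $|I|/4\ge N/8$ coordinates of $\xi$ equal $-1$. The vector $w'$ is a probability vector with the required support, and it preserves the $a_i$.

*The error.* Fix a family and a level. Proposition 3.3(ii) gives $|(w'-w)\cdot\Phi|\le\theta t$ on $K$. For a point $y$ of any $\mathcal N_i$, follow its parents down to $\mathcal N_0$ and apply (A.1):

$$\begin{aligned}|(w'-w)\cdot\Psi(y)|&\le\sum_{i\ge1}4\sqrt{i(n+1)}\,\sqrt{2/N}\;2^{1-i}\sqrt{2\mu\theta t}\\&\le32\sqrt{(n+1)\mu\theta t/N}\ \le\ 32\,t\sqrt{2C_3n\varepsilon^{-\beta}/N}\ =\ \theta t .\end{aligned}$$

By Proposition 3.3(i), every $\Psi(z)$ with $z\in K$ is a limit of such vectors $\Psi(y)$ on $\operatorname{supp}(w)$. The bound therefore holds on all of $K$, and $|(w'-w)\cdot d|\le2\theta t$ on $K$. Finally, for $z\in Z$, the smallest level $t\ge w\cdot d(z)$ satisfies $t\le2(w\cdot d(z)+\varepsilon)$. □

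### A.5 Proof of Theorem 3.1

*Proof.* Let $k$ be the stated bound with $C=2^{14}C_2$. Starting from $\tilde p$, apply Proposition 3.4 while the support has more than $k$ elements. The support shrinks by a factor $7/8$ at each step, so the successive values of $\theta$ satisfy

$$\sum4\theta\le\frac4{1-\sqrt{7/8}}\sqrt{\frac{C_2n\varepsilon^{-\beta}}k}\le\frac\eta2 .$$

Each step multiplies $w\cdot d_j(z)+\varepsilon$ by a factor in $[1-4\theta,1+4\theta]$. The product of these factors lies in $[1-\eta/2,e^{\eta/2}]\subseteq[1-\eta,1+\eta]$, which gives (3.1). □

### A.6 Proofs of Theorems 2.5 and 4.1

*Normalization.* The span of $M(X-X)$ has dimension at most $\rho$. Give it the norm with unit ball $M(X-X)$. Add dummy coordinates, ignored by all functions, to obtain an $n$-dimensional space $V$ with the maximum of the two norms. Set $z(x):=M(x-\tilde x)$ and $Z:=z(X)$. The set $Z$ contains $0$ and has diameter at most $1$.

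Every admissible cut is a $\Delta$-Lipschitz affine function of $z(x)$, and we also regard it as a function on $V$. Let $q^s$ be the supremum of the admissible cuts of scenario $s$. It is convex and $\Delta$-Lipschitz on $V$, and $q^s(z(x))=Q^s(x)$ for $x\in X$.

A *selection* is a tuple $\ell=(\ell^s)_{s\in S}$ of admissible cuts that are all tight at a common point of $X$. For a selection, define

$$d^s_\ell:=\frac{q^s-\ell^s}{2\Delta},\qquad L_\ell(x):=c^\top x+\sum_s\tilde p^s\ell^s(x).$$

The family $d_\ell$ is normalized, since its members are convex, nonnegative, $1$-Lipschitz, and vanish at a point of $Z$. The identity $\sum_sp^s\ell^s=\sum_s\tilde p^s\ell^s$ amounts to $n+1$ linear equations in $p$. When it holds,

$$F_p(x)=L_\ell(x)+2\Delta\;p\cdot d_\ell(z(x)),\qquad x\in X. \tag{A.2}$$

*From selections to explanations.* Set $v^*:=F_{\tilde p}(\tilde x)$. Suppose that we have $J\le4^n$ selections such that every feasible $x$ satisfies $L_\ell(x)\ge v^*$ for at least one of them. Apply Theorem 3.1 to their families with $\varepsilon/2$ in place of $\varepsilon$, preserving the $a_i$ and the $J(n+1)$ equations above.

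Let $x$ be feasible, and let $\ell$ be one of the selections with $L_\ell(x)\ge v^*$. Equation (A.2) gives

$$F_p(x)\ge v^*,\qquad 2\Delta\,\tilde p\cdot d_\ell(z(x))\le R_{\tilde p}(x).$$

If $R_{\tilde p}(x)=0$, then $L_\ell(x)=v^*$, and $d_\ell(z(x))$ vanishes on $\operatorname{supp}(\tilde p)\supseteq\operatorname{supp}(p)$. Hence $F_p(x)=v^*$. The reduced program thus has optimal value $v^*$, and $X^*(\tilde p)\subseteq X^*(p)$. For every feasible $x$, (3.1) now yields

$$|R_p(x)-R_{\tilde p}(x)|=2\Delta\,|(p-\tilde p)\cdot d_\ell(z(x))|\le\eta\,\big(R_{\tilde p}(x)+\varepsilon\Delta\big).$$

It remains to find the selections.

*Proof of Theorem 2.5.* Write each $Q^s$ as the finite maximum of Assumption 2.2. The first-order optimality condition at $\tilde x$ provides, for each $s$, a convex combination $\ell^s$ of the cuts tight at $\tilde x$, such that $\tilde x$ minimizes $L_\ell$ over $X$. This is a selection satisfying (5.1), so $J=1$ suffices. The logarithmic term of Theorem 3.1 is absorbed because $\log_2(4/\varepsilon)\le C\varepsilon^{-1/3}\le C\varepsilon^{-\beta}$.

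For general convex $L$-Lipschitz costs, divide the given norm by $D$ and set $z(x)=x-\tilde x$. Take the costs themselves as the $q^s$, and the affine minorants given by the first-order condition as the $\ell^s$. The argument is unchanged. □

*Proof of Theorem 4.1.* For each $x\in X_I$, choose from the finite families of Assumption 2.2 a selection tight at $x$. It satisfies $L_\ell(x)=F_{\tilde p}(x)\ge v^*$, and only finitely many selections arise.

Let $Y$ be the image of $X$ under $x\mapsto(x_1,\dots,x_{n_I},z(x),c^\top x)$. Each $L_\ell$ is an affine function of this image. The convex sets $Y\cap\{L_\ell<v^*\}$ have no common point in $\mathbb Z^{n_I}\times\mathbb R^{n+1}$. By (T3), some $J\le2^{n_I}(n+2)\le4^n$ of them already have none. The corresponding selections have the required property. □

### A.7 Proof of Theorem 2.6

We first encode an arbitrary set system in an instance. For $U\subseteq S$, write $p(U):=\sum_{s\in U}p^s$.

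**Lemma A.2.** *Let $\mathcal U$ be a nonempty family of subsets of $S$, and set $\lambda:=\frac1{18}|\mathcal U|^{-2/(n-1)}$. There is an instance with $X=[0,1]^n$, $\rho\le n$, $\Delta=3$ and uniform $\tilde p$, and there are decisions $x_U\in X$, such that $R_p(x_U)=\lambda\,p(U)$ for all $p\in\mathcal P_0$ and $U\in\mathcal U$.*

*Proof.* Set $m:=n-1$. A Euclidean ball of radius $\sqrt{\lambda m}$ in $\mathbb R^m$ has volume at most $(2\pi e\lambda)^{m/2}\le1/|\mathcal U|$. A maximal $\sqrt{\lambda m}$-separated subset of $[0,1]^m$ therefore has at least $|\mathcal U|$ points. Assign distinct points $u_U$ of this subset to the sets $U$. Writing $x=(x',x_n)$, define

$$x_U:=\Big(u_U,\ \frac{\|u_U\|_2^2}m\Big),\qquad\ell_U(x):=\lambda+\frac{2u_U^\top x'-\|u_U\|_2^2}m-x_n .$$

Then $\ell_U(x_{U'})=\lambda-\|u_U-u_{U'}\|_2^2/m$, which equals $\lambda$ if $U=U'$ and is nonpositive otherwise. Let $c=0$ and

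$$Q^s(x):=\min\{y:\ y\ge0,\ \ y\ge\ell_U(x)\text{ for all }U\ni s\}.$$

With slack variables, this is a TSSP with $\rho\le n$. Its cuts $0$ and $\ell_U$ vary by at most $3$ on $X$. All $Q^s$ are nonnegative and vanish at $\tilde x:=(0,\dots,0,1)$. Finally, $Q^s(x_U)$ equals $\lambda$ for $s\in U$ and $0$ otherwise. □

*Proof of Theorem 2.6.* Set $\kappa_1:=2^{-36}/18$, let $\varepsilon\le\kappa_1/7$, and define

$$B:=\big\lfloor(\kappa_1/(7\varepsilon))^\beta\big\rfloor\ge\kappa_1\varepsilon^{-\beta}/14 .$$

In both parts, $S$ consists of $B$ blocks of equal size, and $|\mathcal U|\le2^{9n}B$. Since $n/(n-1)\le2$, Lemma A.2 then gives

$$\lambda/B\ge\kappa_1B^{-1/\beta}\ge7\varepsilon . \tag{A.3}$$

*Part (i).* Each block has $2n$ scenarios, and $\mathcal U$ consists of all $n$-element subsets of the individual blocks. If $|\operatorname{supp}(p)|\le nB$, some $U\in\mathcal U$ has $p(U)=0$. Then $x_U\in X^*(p)$, whereas $R_{\tilde p}(x_U)=\lambda/(2B)>3\varepsilon=\varepsilon\Delta$. A pessimistic $\varepsilon$-explanation therefore uses more than $nB$ scenarios.

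*Part (ii).* For $\eta>1/20$, the claim follows from part (i). Otherwise, let $H\ge2$ be the largest power of two with $H\le1/(200\eta^2)$. Since $\eta\ge2^{-n}$, we have $H\le4^n$.

Let $\chi\in\{\pm1\}^H$ be a random vector with uniform, four-wise independent coordinates that takes at most $H^4$ values. To obtain one, evaluate a random polynomial of degree at most three at all points of the field with $H$ elements, and apply a balanced map to $\{\pm1\}$. For every $v\in\mathbb R^H$, we have $\mathbb E(\chi^\top v)^2=\|v\|_2^2$ and $\mathbb E(\chi^\top v)^4\le3\|v\|_2^4$. Hölder's inequality gives

$$\mathbb E|\chi^\top v|\ge\|v\|_2/\sqrt3 . \tag{A.4}$$

Each block is a copy of $\{1,\dots,n\}\times\{1,\dots,H\}$. For each block, each $\sigma\in\{\pm1\}^n$ and each value of $\chi$, put the subset $\{(i,j):\sigma_i\chi_j=1\}$ of that block into $\mathcal U$. Then $|\mathcal U|\le2^nH^4B\le2^{9n}B$.

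Let $p$ be $(\eta,\varepsilon)$-faithful, and set $v:=|S|(p-\tilde p)$. Faithfulness at $x_U$ and (A.3) give

$$|v(U)|\le|S|\,\eta\,\big(\tilde p(U)+3\varepsilon/\lambda\big)\le2\eta nH .$$

Fix a block, and let $v_1,\dots,v_n\in\mathbb R^H$ be the rows of $v$ in it. The sets for $\sigma$ and $-\sigma$ are complementary in the block, so $\sum_i\sigma_i\,\chi^\top v_i\le4\eta nH$. Maximizing over $\sigma$, averaging over $\chi$ and using (A.4), we obtain

$$\sum_i\|v_i\|_2\le4\sqrt3\,\eta nH .$$

Suppose that $|\operatorname{supp}(p)|\le|S|/2$, and choose a block in which at least half of the scenarios are dropped. A dropped scenario has $v^s=-1$. If row $i$ contains $k_i$ of them, then $\|v_i\|_2\ge\sqrt{k_i}\ge k_i/\sqrt H$. Thus $n\sqrt H/2\le4\sqrt3\,\eta nH$, that is, $\eta^2H\ge1/192$. This contradicts the choice of $H$. Hence

$$|\operatorname{supp}(p)|>\frac{nHB}2\ge\frac{nB}{800\,\eta^2}.\qquad\square$$

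Two variants were mentioned in the text. First, for a tolerance $\gamma>0$, add the first-stage cost $\gamma(x_1+\dots+x_{n-1}-x_n)/n$ in part (i). The decision $\tilde x$ becomes the unique optimum under every $p$. A decision $x_U$ with $p(U)=0$ has $R_p(x_U)\le\gamma$, and its true regret does not decrease.

Second, take $|S|=B$ and let $\mathcal U$ consist of the singletons. Each recourse problem then has one constraint, and by (A.3) a pessimistic $\varepsilon$-explanation needs all $B$ scenarios.

### A.8 Proof of Theorem 5.1

*Proof.* Consider one round, with current vector $w$. The polytope $P$ is the cube intersected with at most $n+2$ independent equations. For $C$ large enough, $|I|\ge k/2\ge4(n+2)$.

*Number of projections.* The map $\zeta\mapsto\xi$ is odd and $8$-Lipschitz. Let $\mathcal F$ be the smallest face of $P$ containing $\xi$. Near almost every $\zeta$, the projection onto $P$ coincides with the orthogonal projection onto the affine hull of $\mathcal F$. The map thus has divergence $8\dim\mathcal F$, and Gaussian integration by parts gives

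$$8\,\mathbb E\dim\mathcal F=\mathbb E\,\zeta^\top\xi\le\mathbb E\|\zeta\|_1\le|I| .$$

With probability at least $1/2$, we have $\dim\mathcal F\le|I|/4$. In that case, at most $\dim\mathcal F+n+2\le|I|/2$ coordinates of $\xi$ lie in $(-1,1)$, and the draw is accepted. Each round therefore needs at most two projections in expectation, and removes at least $N/8$ scenarios.

*Error in one round.* Let $d=d_\ell$ be the normalized family of Appendix A.6, and set $\varepsilon':=\varepsilon/2$. For a single draw, $Y_a:=\sum_{s\in I}\xi^sw^sa^s$ is centered and linear in $a$. Its Lipschitz constant in $\zeta$ is at most $8\sqrt{2/N}\,\|a\|_w$.

Let $K_t:=\{z\in Z:w\cdot d(z)\le t\}$. On $K_t$, we have $\|d(z)\|_w^2\le t$. With $\mu=1$, we also have $|d^s(z)-d^s(y)|\le e\,|\Psi^s(z)-\Psi^s(y)|$ on $Z$. By Proposition 3.3(i), the set $d(K_t)\cup\{0\}$ is covered by $(C\sqrt t/u)^n$ balls of radius $u\le\sqrt t$, and by one ball of any larger radius. Hence (T4) gives

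$$\mathbb E\sup_{z\in K_t}|Y_{d(z)}|\le C\sqrt{nt/N}.$$

Conditioning on acceptance at most doubles this expectation, and the sign change does not affect it. Let $w'$ be the updated vector, and set

$$\Theta:=\sup_{z\in Z}\frac{|(w'-w)\cdot d(z)|}{w\cdot d(z)+\varepsilon'}.$$

As in Appendix A.4, every $z\in Z$ lies in some $K_t$ with $t=2^l\varepsilon'\le2(w\cdot d(z)+\varepsilon')$ and $l\ge0$. Summing over these levels gives

$$\mathbb E[\Theta\mid w]\le\sum_t\frac Ct\sqrt{\frac{nt}N}\le C\sqrt{\frac n{N\varepsilon}}.$$

*All rounds.* The support sizes decrease geometrically and exceed $k$. The sum of the values $\Theta$ over all rounds thus has expectation at most $C\sqrt{n/(k\varepsilon)}$. This is at most $\eta/20$ when the constant in the theorem is large enough. By Markov's inequality, the sum is at most $\eta/2$ with probability at least $9/10$.

On this event, the output satisfies (3.1) for $d$ and $\varepsilon'$, as in Appendix A.5. It always satisfies (A.2), and its support lies in that of $\tilde p$. The argument of Appendix A.6 then shows that it is an $(\eta,\varepsilon)$-faithful explanation. □
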